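# ASTER: Accelerated Stale Tangents for Query-Optimal Risk-Averse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse learning minimizes the worst weighted sum of $N$ losses over a set of admissible weights. For smooth convex losses, the plain average can be minimized with about $N+\sqrt{N/\epsilon}$ gradient queries. Known guarantees for the risk-averse problem are polynomially worse, even when every weight lies within a constant factor of $1/N$. We show that this gap can be removed. Our algorithm, ASTER, evaluates the maximum on stored tangents of the losses and corrects those tangents by sampling. It attains the rate of the plain average for exponential spectral risks, extremiles of order at most two, mean–CVaR mixtures and bounded likelihood ratios, with no penalty on the weights. We then consider uncertainty sets made of polynomially many cells, each of which fixes the weights up to a constant factor. For every such set, we determine the optimal query cost up to logarithms, for arbitrary per-loss smoothness constants and query prices. One algorithm is optimal for all prices at once. The matching lower bound holds for all randomized algorithms and all uncertainty sets.

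## 1 Introduction

A learner is rarely sure how much each of its losses should count. This uncertainty underlies spectral risk minimization (Mehta et al. 2023), sensitivity analysis under biased sampling (Tan 2006), and worst-group training (Sagawa et al. 2020). All three lead to the problem

$$\min_{x\in\mathcal X}\ F(x):=\max_{p\in\mathcal U}\ \sum_{j=1}^N p_jf_j(x). \tag{1}$$

Here $\mathcal X\subset\mathbb R^d$ has diameter at most $R$, the set $\mathcal U\subset\mathbb R^N_+$ is known, and $f_j$ is convex and $L_j$-smooth. A query returns the value and gradient of one loss at one point. For a target accuracy $\epsilon$, put $\kappa_j=L_jR^2/\epsilon$ and $\kappa=\max_j\kappa_j$.

For the plain average, variance reduction needs $\tilde\Theta(N+\sqrt{N\kappa})$ queries (Allen-Zhu 2017; Woodworth and Srebro 2016). Once the weights may vary, $F$ is nonsmooth, and the weight of one loss depends on the values of all the others. Linearizing every loss in every iteration handles this with $N\sqrt\kappa$ queries. Sampling methods make fewer passes over the data, but their cost is polynomial in the Lipschitz constant and grows faster as $\epsilon$ decreases. We therefore ask: *when is risk aversion as cheap as averaging, and how often must each loss be queried?*

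We answer this question for two broad families of uncertainty sets. Table 1 gives examples.

**Table 1: Total queries, up to logarithmic factors.**

| Objective | Method | Queries |
|---|---|---|
| Any $\mathcal U$ in the simplex | Nesterov (2018); Lan and Zhang (2023) | $N\sqrt\kappa$ |
| $f$-divergence balls, including bounded likelihood ratios | Carmon and Hausler (2022) | $N\gamma^{2/3}+\min\{\gamma^2,\sqrt N\gamma\}$ |
| Bounded likelihood ratios; spectral risks of Corollary 3.6 | **ASTER (tight)** | $N+\sqrt{N\kappa}$ |
| Worst group mean | Carmon and Hausler (2022) | $N\gamma^{2/3}+\min\{\gamma^2,N^{3/4}\gamma\}$ |
| Worst group, with bounded ratios inside groups of size $n$ | **ASTER (tight)** | $N+N(\kappa/n)^{1/3}+\sqrt{N\kappa}$ |
| Largest loss | Carmon et al. (2024) | $N\kappa^{1/3}+\gamma^2$ |
| Largest loss, unequal smoothness | **ASTER (tight)** | $N+\sum_j\kappa_j^{1/3}+(\sum_j\kappa_j)^{1/2}$ |

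*Here $\gamma$ is the Lipschitz constant of the losses times $R/\epsilon$. Earlier bounds are quoted for $1\le\kappa\le\gamma^2$.*

Our contributions are the following.

- We prove that a large class of spectral risks, including some whose smallest weight is of order $N^{-2}$, can be minimized at the rate of the average (Theorem 3.3).
- We bound the number of queries to each individual loss when $\mathcal U$ has a small multiplicative cover (Theorem 3.4). The proof uses an online gradient method whose regret controls the quadratic variation of its iterates at all time scales.
- We prove a lower bound for every $\mathcal U$, every list of smoothness constants and every list of query prices (Theorem 3.5). It matches our upper bounds in these cases.

## 2 Related works

Earlier methods for (1) fall into three groups.

**1) Full linearization.** Nesterov (2018, Section 2.3) and Lan and Zhang (2023) keep the maximum intact and linearize the losses. This takes $O(\sqrt\kappa)$ rounds, each of which queries all losses. Gradient sliding (Lan 2016) queries two terms of a sum at different frequencies, with fixed weights.

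**2) Sampling methods for spectral risks.** Mehta et al. (2023, 2024) obtain linear convergence with a strongly convex regularizer and a penalty on the weights. Their bounds deteriorate as the penalty vanishes. Ge and Jiang (2024) remove the penalty and obtain an $\tilde O(\epsilon^{-1/2})$ dependence on accuracy under strong convexity. Levy et al. (2020) give bounds for CVaR and $\chi^2$ balls that are independent of $N$ and at least quadratic in $\gamma$.

**3) Ball acceleration.** Carmon et al. (2021, 2024) and Carmon and Hausler (2022) sample losses inside small balls. For the largest loss with equal smoothness constants, Carmon et al. (2021) prove the lower bound $\Omega(N\kappa^{1/3}+\sqrt{N\kappa})$, and Carmon et al. (2024) match it for large $N$. Our formula reduces to their lower bound in this case.

We borrow several ideas. The surrogate (2) is the contraction used by Doikov and Nesterov (2020) and Carmon et al. (2024). Stored gradients come from SAGA (Defazio et al. 2014), and paying for variance with convexity slack comes from Allen-Zhu (2017). Overweighting a Taylor remainder is in the spirit of relative smoothness (Bauschke et al. 2017; Lu et al. 2018). Upward-biased sampled scores go back to Auer et al. (2002). Our lower bound adapts the hidden chain of Carmon et al. (2021) and the direct sum of Woodworth and Srebro (2016).

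## 3 Accelerated stale tangents

### 3.1 Preliminaries

Let $x^*$ minimize (1), and write $F^*=F(x^*)$, $f=(f_1,\dots,f_N)$ and $\bar p_j=\max_{p\in\mathcal U}p_j$. We discard losses with $\bar p_j=0$. Norms are Euclidean, and $C$ denotes an absolute constant that may change between lines.

**Definition 1 (Query cost).** A query $(j,x)$ with $x\in\mathcal X$ returns $f_j(x)$ and $\nabla f_j(x)$. Let $Q_j$ count the queries to $f_j$. Given prices $c_j>0$, the cost of a run is $\sum_jc_jQ_j$.

**Definition 2 (Spread and cover).** The *spread* of $\mathcal U$ is

$$\Theta=\max_{p\in\mathcal U}\sum_j\bar p_j/p_j\ \in[N,\infty].$$

An *$(M,\Gamma)$-cover* writes $\mathcal U=\mathcal U_1\cup\dots\cup\mathcal U_M$ with nonempty compact cells, such that $p\le\Gamma p'$ coordinatewise whenever $p$ and $p'$ share a cell.

For example, $M$ fixed weightings have an $(M,1)$-cover. A set with all weights in $[b/N,\Gamma b/N]$ has a $(1,\Gamma)$-cover and spread at most $\Gamma N$, although it may have exponentially many extreme points.

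**Definition 3 (Scale bound).** A number $G\ge1$ is a *scale bound* if, for all $j$ and all $x\in\mathcal X$,

$$\bar p_j|f_j(x)|\le G\epsilon,\qquad \bar p_jR\|\nabla f_j(x)\|\le G\epsilon,\qquad \bar p_j\kappa_j\le G.$$

By smoothness, one query per loss yields a scale bound. Our query bounds depend on $G$ only through $\log G$.

### 3.2 A pedagogical example

Take two losses and write $f_j=\hat f_j+e_j$, where $\hat f_j$ is a stored tangent and $e_j\ge0$ is the remainder. Two informal observations guide the algorithm.

*Observation 1: The nonsmooth part can be evaluated on stored tangents.* If $\mathcal U=\{(1,2),(2,1)\}$, then

$$\max_{p\in\mathcal U}\langle p,\hat f\rangle+(e_1+e_2)\ \le\ F\ \le\ \max_{p\in\mathcal U}\langle p,\hat f\rangle+2(e_1+e_2).$$

The maximum needs no new queries, and the rest is an ordinary sum that can be sampled. The upper bound overstates the remainders. We compensate by letting the weight of successive corrections grow only gradually.

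*Observation 2: A loss with zero weight must still be monitored.* If $\mathcal U=\{(1,0),(0,1)\}$, no such sandwich holds. A tangent of $f_j$ stays $\epsilon$-accurate within distance $R/\sqrt{\kappa_j}$. An accelerated method with $K$ periods typically deviates by $RK^{-3/2}$ from its predicted position. This suggests $\kappa_j^{1/3}$ checks of $f_j$. Different losses need different periods, so the trajectory must be regular at every time scale.

### 3.3 ASTER

ASTER runs in stages with targets $\epsilon_k=2^k\epsilon$, for $k=\lceil\log_2(NG)\rceil,\dots,0$. The first stage starts anywhere in $\mathcal X$. Each later stage starts at the previous output.

Within a stage, replace $x$ by $x/R$, $f_j$ by $\bar p_jf_j/\epsilon_k$, and $p_j$ by $p_j/\bar p_j$. Then $\operatorname{diam}\mathcal X\le1$, $\mathcal U\subseteq[0,1]^N$, and $|f_j|,\|\nabla f_j\|\le G$ on $\mathcal X$. Each $f_j$ is $\ell_j$-smooth with

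$$\ell_j=\max\{1,2^{-k}\bar p_j\kappa_j\}\le G.$$

A stage has $T=2^J$ steps of length $h=8/T$, most of which make no query. Put $A_t=1+(t-1)h$.

The steps are divided into *periods*, separately for each loss. When loss $j$ starts a period at step $t$ with frequency $K_j$, we freeze $A=A_t$, $\tilde x=x_t$ and $\tau=1/K_j$, and define

$$y_j(v)=\frac{A\tilde x+\tau v}{A+\tau},\qquad \phi_j(v)=\frac{(A+\tau)f_j(y_j(v))-Af_j(\tilde x)}{\tau},\qquad \beta_j=\frac{\ell_j}{K_j}. \tag{2}$$

Once $f_j(\tilde x)$ is known, one query gives $\phi_j(v)$ and $\nabla\phi_j(v)=\nabla f_j(y_j(v))$.

**Algorithm 1: One stage of ASTER.** Given $x_1\in\mathcal X$, set $v_1=x_1$. For $t=1,\dots,T$:

1. Choose caps $m\in(0,1]^N$ and frequencies $K_j$.
2. Start a new period for loss $j$ if $t=1$, if $K_j$ has changed, or if its current period has lasted $1/(hK_j)$ steps. In that case set $z_j=v_t$ and store the tangent of $\phi_j$ at $z_j$, using two queries.
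3. Compute $\hat\phi_j=\phi_j(z_j)+\langle\nabla\phi_j(z_j),v_t-z_j\rangle$. Choose $p\in\operatorname{conv}\mathcal U$ with $p\le m$, and correction weights $w_j>0$. Put $r_j=m_j/w_j$.
4. Draw independent $\xi_j\sim\mathrm{Bernoulli}(hr_j)$. If $\xi_j=1$, loss $j$ is *sampled*: one query gives
$$e_j=\phi_j(v_t)-\hat\phi_j,\qquad \Delta_j=\nabla\phi_j(v_t)-\nabla\phi_j(z_j).$$
5. Form $g_t=h\sum_jp_j\nabla\phi_j(z_j)+\sum_j\xi_jw_j\Delta_j$ and use it to compute $v_{t+1}$.
6. Set $x_{t+1}=(A_tx_t+hv_t)/A_{t+1}$. For each sampled $j$, set $z_j=v_t$.

The output is $x_{T+1}$. Two options specify the remaining choices. In both, $C_0$ is a sufficiently large absolute constant and $\Pi$ is the projection onto $\mathcal X$.

**Option I (one clock).** Let $J$ be the least integer with $2^J\ge C_0\Theta^2G^2$. Let $K$ be the least power of two with $K\ge\max_j\sqrt{\ell_j}$. Take $K_j=K$, $m_j=1$, and $p\in\arg\max_{p'\in\mathcal U}\langle p',\hat\phi\rangle$.

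At the start of a period, initialize a vector $\omega=h\Theta p$. At every step, including that one, set

$$\omega\leftarrow\frac{\omega+hp}{1+8hK},\qquad w_j=\frac{\omega_j}{1-4K\omega_j},\qquad v_{t+1}=\Pi(v_t-g_t). \tag{3}$$

**Option II (one clock per loss).** Fix an $(M,\Gamma)$-cover. Let $J$ be the least positive integer with $2^J\ge C_0J^4M(N\Gamma G)^2$, and put $a=48\Gamma J$. For each cell define

$$m^i_j=\max_{p'\in\mathcal U_i}p'_j,\qquad F_i(x)=\max_{p'\in\mathcal U_i}\langle p',f(x)\rangle.$$

Initialize scores $W_i=e^{JF_i(x_1)}$ and counters $P_j=0$.

In line 1, set $\pi_i=W_i/\sum_{i'}W_{i'}$ and $m=\sum_i\pi_im^i$, and increase $P_j$ by $hm_j$. Let $K_j$ be the least power of two with $K_j\ge\max\{\ell_j^{1/3},\sqrt{\ell_jP_j}\}$.

In line 3, take $p^i\in\arg\max_{p'\in\mathcal U_i}\langle p',\hat\phi\rangle$ and $p=\sum_i\pi_ip^i$, so that $p\le m\le\Gamma p$. Let $\omega_j$ be the correction weight of the latest sample of $j$ in its current period, or zero if there is none. Choose $w_j=m_j/r_j$ with

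$$r_j=\max\Big\{a\beta_j\|v_t-z_j\|^2,\ \ a\beta_jm_j,\ \ \frac{m_j}{h+(1+\frac1{2\Gamma})\omega_j}\Big\}. \tag{4}$$

In line 5, update

$$W_i\leftarrow W_i\,e^{Jh\langle p^i,\hat\phi\rangle}\prod_j\big(1-\xi_jJm^i_je_j/r_j\big)^{-1}, \tag{5}$$

$$v_{t+1}=\Pi\Big(v_t-Jg_t-\frac18\sum_{b=0}^{J-1}2^{-b}(v_t-\bar v_{b,t})\Big). \tag{6}$$

To define $\bar v_{b,t}$, cut $\{1,\dots,T\}$ into consecutive blocks of length $2^b$. Then $\bar v_{b,t}$ is the average of $v$ over the block preceding the one that contains $t$. In the first block it is $v_1$.

### 3.4 Convergence analysis

**Assumption 3.1 (Losses).** Each $f_j:\mathbb R^d\to\mathbb R$ is convex and has an $L_j$-Lipschitz gradient.

**Assumption 3.2 (Known data).** The set $\mathcal X$ is compact and convex with diameter at most $R$, and $\mathcal U\subset\mathbb R_+^N$ is compact. Both sets, the constants $L_j$ and a scale bound $G$ are known.

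**Theorem 3.3 (Finite spread).** *Under Assumptions 3.1 and 3.2, suppose that $\Theta<\infty$, and let $\Lambda=\log_2(2\Theta G)$. Option I returns $\hat x\in\mathcal X$ with $\mathbb EF(\hat x)-F^*\le\epsilon$, and*

$$\sum_j\mathbb EQ_j\le C\,\Theta\Lambda\Big(\Lambda+\max_j\sqrt{\bar p_j\kappa_j}\Big).$$

**Theorem 3.4 (Finite cover).** *Under Assumptions 3.1 and 3.2, fix an $(M,\Gamma)$-cover, and let $\Lambda=\log_2(2NM\Gamma G)$. Option II returns $\hat x\in\mathcal X$ with $\mathbb EF(\hat x)-F^*\le\epsilon$. For every instance there is $q\in\operatorname{conv}\mathcal U$ such that, for all $j$,*

$$\mathbb EQ_j\le C\,\Gamma^{5/2}\Lambda^3\Big(\Lambda+(\bar p_j\kappa_j)^{1/3}+\sqrt{q_j\kappa_j}\Big).$$

*Hence, for every price vector $c$, the expected cost is at most $C\Gamma^{5/2}\Lambda^4\,\mathsf C(c)$, where*

$$\mathsf C(c)=\sum_jc_j\big(1+(\bar p_j\kappa_j)^{1/3}\big)+\max_{q\in\operatorname{conv}\mathcal U}\sum_jc_j\sqrt{q_j\kappa_j}. \tag{7}$$

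**Theorem 3.5 (Lower bound).** *Fix any $\mathcal U$, $L_1,\dots,L_N$, $R$, $\epsilon$ and prices $c$. Let $G_0=\max\{4,\max_j\bar p_j\kappa_j\}$, and let $\mathcal X$ be a ball of diameter $R$ in sufficiently high dimension. Suppose that a randomized algorithm returns $\hat x\in\mathcal X$ with $\mathbb EF(\hat x)-F^*\le\epsilon$ on every instance that satisfies Assumption 3.1 and has scale bound $G_0$. Then its worst-case expected cost on these instances is at least $\mathsf C(c)/(C\log G_0)$.*

Thus (7) is the optimal cost up to logarithms whenever $\Gamma$ and $\log M$ are polylogarithmic. Option II attains it without knowing the prices. The first term of (7) pays for monitoring the losses, and the second for optimizing those that carry weight.

A *spectral risk* takes $\mathcal U$ to be the permutations of a probability vector $\sigma_1\le\dots\le\sigma_N$.

**Corollary 3.6 (Spectral risks).** *Let $L_j=L$ for all $j$, and let $\theta=\frac1N\sum_i\sigma_N/\sigma_i$ be finite. The spectral risk can be minimized to expected error $\epsilon$ with*

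$$\tilde O\big(\theta N+\theta^{3/2}\sqrt{N\kappa}\big)$$

*expected queries. This is optimal up to logarithms when $\theta$ is polylogarithmic. If $F$ is $\mu$-strongly convex, the same bound with $\kappa$ replaced by $L/\mu$ gives error $\epsilon$ with probability $1-\eta$, up to factors polylogarithmic in $\mu R^2/\epsilon$ and $1/\eta$.*

Exponential spectra and mixtures of the mean with CVaR have $\theta=O(1)$ for fixed parameters, provided the mean has positive weight. Extremiles of order in $[1,2]$ have $\theta=O(\log 2N)$.

**Remark 3.7.** 1) *Size of the gain.* With unit constants and $\epsilon=1/N$, Corollary 3.6 gives $\tilde O(N)$ queries for these risks, whereas full linearization takes $N^{3/2}$. 2) *Unequal smoothness.* For the largest loss, $\mathcal U$ is the set of basis vectors, and (7) equals $\sum_jc_j(1+\kappa_j^{1/3})+(\sum_jc_j^2\kappa_j)^{1/2}$. With unit prices, $\kappa_1=N^2$ and all other $\kappa_j=1$, this is $O(N)$. Any guarantee in terms of $N$ and $\kappa$ alone is $\tilde\Omega(N^{5/3})$.

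**Remark 3.8 (Scope).** The optimality concerns queries. ASTER also takes $\operatorname{poly}(\Theta,G)$ or $\operatorname{poly}(N,M,\Gamma,G)$ steps on stored data, and we claim no improvement in running time. Methods that exploit a small Lipschitz constant can use fewer queries at low accuracy. Pure CVaR at a constant level has infinite spread and only exponentially large covers. Theorem 3.5 applies to it, but we do not prove a matching upper bound.

## 4 Conclusion

For many risk measures, uncertainty about the weights costs only logarithmic factors in gradient queries. For sets with a small multiplicative cover, formula (7) gives the optimal cost under arbitrary smoothness constants and prices. It remains open whether (7) is attainable for every uncertainty set, in particular for pure CVaR, and whether the work between queries can be made comparably small.

# Appendix

## A Proof

### A.1 Notation

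In Sections A.2–A.4 we fix a stage and use its rescaled variables. We will show that

$$\mathbb EF(x_1)-F^*\le2\quad\Longrightarrow\quad\mathbb EF(x_{T+1})-F^*\le1. \tag{8}$$

Every point has unscaled error at most $2NG\epsilon$, so the hypothesis holds in the first stage. Induction over the stages then gives the accuracy claimed in both theorems.

The symbol $\mathbb E_t$ conditions on everything before the coins of step $t$. Variables such as $p,m,w,z$ take their values at that moment. We define $e_j$ and $\Delta_j$ at every step, whether or not $j$ is sampled. Let $\lambda_{j,v}$ be the tangent of the current $\phi_j$ at $v$, and put

$$\delta_j(v)=f_j(x^*)-\lambda_{j,v}(x^*),\qquad H_t=\sum_j\big[m_j\lambda_{j,v_t}-(m_j-p_j)\lambda_{j,z_j}\big].$$

In both options $K_j\le6G$, and $h$ and $K_j$ are powers of two. Thus $1/(hK_j)$ is a positive integer.

### A.2 Auxiliary lemmas

**Lemma A.1 (Surrogates).** *For every $j$ and every $v\in\mathcal X$:*

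(a) $9f_j(x_{T+1})\le f_j(x_1)+h\sum_{t=1}^T\phi_j(v_t)$*, where each term uses the surrogate current at step $t$.*

(b) $0\le e_j\le\|\Delta_j\|\,\|v_t-z_j\|\le\beta_j\|v_t-z_j\|^2\le G$.

(c) $|\phi_j(v)|\le2G$ *and* $0\le\delta_j(v)\le4G$.

(d) $\|\Delta_j\|^2\le4\beta_j\big(\delta_j(v_t)+\delta_j(z_j)\big)$.

*Proof.* We omit $j$. Consider a period with steps $s,\dots,s'-1$, and let $\nu=(s'-s)h/\tau\le1$. Then

$$A_{s'}x_{s'}=(1-\nu)A\tilde x+\sum_{t=s}^{s'-1}\frac h\tau(A+\tau)\,y(v_t).$$

The coefficients on the right are nonnegative and sum to $A_{s'}$. Jensen's inequality gives $A_{s'}f(x_{s'})\le A_sf(x_s)+h\sum_{t=s}^{s'-1}\phi(v_t)$. Summing over periods proves (a), since $A_{T+1}=9$.

Part (b) holds because $\phi$ is convex and $\beta$-smooth.

Next, $\phi(v)=f(y)+\frac A\tau(f(y)-f(\tilde x))$ with $y=y(v)$ and $\|y-\tilde x\|\le\tau/A$. This gives $|\phi(v)|\le2G$, and hence $\delta(v)\le4G$.

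Write $D(u,y)=f(u)-f(y)-\langle\nabla f(y),u-y\rangle$. Since $A(\tilde x-y)+\tau(v-y)=0$,

$$\delta(v)=D(x^*,y)+\frac A\tau D(\tilde x,y)\ \ge\ \frac1{2\beta}\|\nabla\phi(v)-\nabla f(\tilde x)\|^2.$$

We used $A\ge1$ and the standard bound $D(u,y)\ge\|\nabla f(u)-\nabla f(y)\|^2/(2\ell)$ for convex $\ell$-smooth functions. This completes (c). Applying it at $v_t$ and at $z$ gives (d). ∎

**Lemma A.2 (One step).** *We have $H_t(v_t)=\langle p,\hat\phi\rangle+\langle m,e\rangle$, and*

$$hH_t(v_t)\le hF^*+\mathbb E_t\langle g_t,v_t-x^*\rangle+h\sum_j\big[(m_j-p_j)\delta_j(z_j)-m_j\delta_j(v_t)\big], \tag{9}$$

$$\mathbb E_t\|g_t\|^2\le4h^2N^2G^2+h\sum_jm_jw_j\|\Delta_j\|^2. \tag{10}$$

*Proof.* The identity follows from the definitions. Since $\mathbb E_t[\xi_jw_j]=hm_j$, we have $\mathbb E_tg_t=h\nabla H_t$. The function $H_t$ is affine, and

$$H_t(x^*)=\langle p,f(x^*)\rangle+\sum_j\big[(m_j-p_j)\delta_j(z_j)-m_j\delta_j(v_t)\big].$$

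As $p\in\operatorname{conv}\mathcal U$, the first term is at most $F^*$. This proves (9). For (10), use $\|\nabla H_t\|\le2NG$, the independence of the coins, and $\operatorname{Var}(\xi_jw_j)\le hm_jw_j$. ∎

Define the quadratic variation of the iterates by

$$\mathcal V=\max_{1\le t_0<\dots<t_n\le T}\ \sum_{l=1}^n\|v_{t_l}-v_{t_{l-1}}\|^2,$$

where $n$ is arbitrary.

**Lemma A.3 (Regret controls quadratic variation).** *For arbitrary vectors $g_t$ and every $u\in\mathcal X$, the update (6) satisfies*

$$\sum_t\langle g_t,v_t-u\rangle+\frac{\mathcal V}{64J^2}\le1+J\sum_t\|g_t\|^2.$$

*Proof.* Put

$$n_t=\sum_b2^{-b}(v_t-\bar v_{b,t}),\qquad S_b=2^{-b}\sum_t\|v_t-\bar v_{b,t}\|^2,\qquad S=\sum_bS_b.$$

Cauchy–Schwarz gives $\sum_t\|n_t\|^2\le2S$. The usual projected-gradient inequality therefore gives

$$\sum_t\langle Jg_t+n_t/8,\,v_t-u\rangle\le\frac12+J^2\sum_t\|g_t\|^2+\frac S{32}.$$

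We also have

$$2\langle v_t-\bar v_{b,t},v_t-u\rangle=\|v_t-\bar v_{b,t}\|^2+\|v_t-u\|^2-\|\bar v_{b,t}-u\|^2.$$

The average of $\|v_t-u\|^2$ over a block is at least the squared distance from the block's average to $u$. For each $b$, the last two terms, weighted by $2^{-b}$, therefore telescope to at least $-1$. Hence $\sum_t\langle n_t,v_t-u\rangle\ge(S-J)/2$, and

$$J\sum_t\langle g_t,v_t-u\rangle+\frac S{32}\le\frac12+\frac J{16}+J^2\sum_t\|g_t\|^2.$$

It remains to show that $\mathcal V\le2JS$. We use a dyadic decomposition, as in the Rademacher–Menshov inequality.

Let $v^{(b)}$ be the sequence obtained by averaging $v$ over each block of length $2^b$. Then $v^{(0)}=v$, and $v^{(J)}$ is constant. On two adjacent blocks that merge at level $b+1$, the sequence $v^{(b)}-v^{(b+1)}$ equals plus or minus half the difference of their averages. By Jensen's inequality, its squared block values sum to at most $S_b/2$.

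An increasing sequence of times enters and leaves each block at most once. The quadratic variation of a blockwise constant sequence is therefore at most four times the sum of its squared block values. For $v^{(b)}-v^{(b+1)}$ this is at most $2S_b$. The square root of the quadratic variation is a seminorm, so $\sqrt{\mathcal V}\le\sum_b\sqrt{2S_b}\le\sqrt{2JS}$. ∎

### A.3 Proof for finite spread (Theorem 3.3)

**Queries.** By convexity, every $q\in\operatorname{conv}\mathcal U$ satisfies $\sum_j1/q_j\le\Theta$. In particular $q_j\ge1/\Theta$.

By (3), we always have $\omega=sq$ for some $q\in\operatorname{conv}\mathcal U$. The scalar $s$ starts each period at $h\Theta\le1/(8K)$ and follows $s\leftarrow(s+h)/(1+8hK)$. It increases toward the fixed point $1/(8K)$. Consequently

$$h\le\omega_j\le\frac1{8K},\qquad \omega_j\le w_j\le2\omega_j,$$

so the sampling probabilities $h/w_j$ are at most one.

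At the $n$-th step of a period we have $nhK\le1$, so $s\ge nh(1+8hK)^{-n}\ge e^{-8}nh$. The expected number of samples in that step is at most $h\Theta/s\le e^8\Theta/n$. There are $8K$ periods, and each begins with $2N\le2\Theta$ queries. The stage therefore uses at most $C\Theta KJ$ queries in expectation.

Now $J\le C\Lambda$ and $K\le2+2\max_j\sqrt{2^{-k}\bar p_j\kappa_j}$. Summing over the $O(\Lambda)$ stages gives the query bound.

**Accuracy.** For every $p'\in\mathcal U$,

$$\langle p',\phi(v_t)\rangle=\langle p',\hat\phi\rangle+\langle p',e\rangle\le H_t(v_t).$$

Lemma A.1(a) thus gives $9F(x_{T+1})\le F(x_1)+h\sum_tH_t(v_t)$. Projected gradient descent satisfies $\sum_t\langle g_t,v_t-x^*\rangle\le\frac12+\frac12\sum_t\|g_t\|^2$. Since $\beta_j\le K$, Lemma A.1(d) gives

$$\tfrac12w_j\|\Delta_j\|^2\le4K\omega_j\big(\delta_j(v_t)+\delta_j(z_j)\big).$$

Combining these facts with (9), (10) and the hypothesis of (8),

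$$9\big(\mathbb EF(x_{T+1})-F^*\big)\le2+\tfrac12+16hN^2G^2+\mathbb E\sum_{t,j}Y_{t,j},$$

where

$$Y_{t,j}=h(1-p_j+4K\omega_j)\delta_j(z_j)-h(1-4K\omega_j)\delta_j(v_t).$$

Let $\omega_j^-$ be the value before the update (3), and let $z_j^+$ be the stored point after line 6. Loss $j$ is sampled with probability $h(1-4K\omega_j)/\omega_j$. Therefore

$$Y_{t,j}+\mathbb E_t\big[\omega_j\delta_j(z_j^+)\big]=\big((1+8hK)\omega_j-hp_j\big)\delta_j(z_j)=\omega_j^-\delta_j(z_j).$$

This telescopes in expectation over a period. By Lemma A.1(c), the initial term is at most $4Gh\Theta$ and the final term is nonnegative. Using $K\le2G$ and $N\le\Theta$,

$$\mathbb E\sum_{t,j}Y_{t,j}\le8KN\cdot4Gh\Theta\le64h\Theta^2G^2.$$

Hence $9(\mathbb EF(x_{T+1})-F^*)\le\frac52+80h\Theta^2G^2\le9$ for large $C_0$. This proves (8). ∎

### A.4 Proof for finite covers (Theorem 3.4)

We first check that Option II is well defined. The first two terms of (4) are at most $aG\le1/h$, and the third is at most $1/h$. So $hr_j\le1$. By Lemma A.1(b),

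$$0\le\chi_{ij}:=Jm^i_je_j/r_j\le J/a\le1/48.$$

All scores therefore stay positive, and so do $m_j$ and $r_j$.

**Step 1: Counting queries.** Fix $j$ and omit it. Let $P\le8$ and $K$ denote final values. We have $K\le2(\ell^{1/3}+\sqrt{\ell P})$ and $K\le6\sqrt\ell$. Throughout the stage, $1/6\le\beta\le\ell^{2/3}$.

At most $8K$ periods run their full length. At most $1+\log_2K\le K$ periods start at $t=1$ or at a change of frequency. So there are at most $9K$ periods.

Classify the samples by the term that attains the maximum in (4), breaking ties in a fixed order.

*Type 1.* If $\|v_t-z\|^2\le\ell^{-1/3}$, the rate is at most $a\ell^{1/3}$. Such samples number at most $8a\ell^{1/3}$ in expectation. Otherwise $\|v_t-v_{t'}\|^2>\ell^{-1/3}$, where $t'$ is the time at which $z$ was last set. The intervals $(t',t]$ are disjoint, so there are at most $\ell^{1/3}\mathcal V$ such samples.

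*Type 2.* Let $m(t)$ and $P(t)$ be the values at step $t$. Since $\beta\le\sqrt{\ell/P(t)}$, the expected number of these samples is at most

$$a\sqrt\ell\ \mathbb E\sum_t\frac{hm(t)}{\sqrt{P(t)}}\le2a\sqrt{\ell\,\mathbb EP}.$$

*Type 3.* Such a sample replaces $\omega$ by $h+(1+\frac1{2\Gamma})\omega$. Always $\omega\le1/(a\beta)\le1$. A run of consecutive type 3 samples within a period therefore has length at most $1+3\Gamma J$. Every maximal run follows a period start or a sample of another type.

Adding these counts gives

$$\mathbb EQ_j\le C\Gamma^2J^2\Big(\ell_j^{1/3}+\sqrt{\ell_j\,\mathbb EP_j}\Big)+C\Gamma J\,\ell_j^{1/3}\,\mathbb E\mathcal V, \tag{11}$$

where $Q_j$ counts the queries of this stage.

**Step 2: The scores bound the objective.** Put

$$u_{i,t}=\langle p^i,\hat\phi\rangle+\langle m^i,e\rangle,\qquad B_t=\sum_jm_j\|\Delta_j\|^2/\beta_j.$$

Then $\sum_i\pi_iu_{i,t}=H_t(v_t)$. Every $p'\in\mathcal U_i$ has $\langle p',\phi(v_t)\rangle\le u_{i,t}$. By Lemma A.1(a),

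$$9F_i(x_{T+1})\le F_i(x_1)+h\sum_tu_{i,t}.$$

Let $W_{i,t}$ be the score at the start of step $t$, and define

$$Z_{i,t}=\exp\Big(JF_i(x_1)+Jh\sum_{s<t}u_{i,s}\Big)\Big/W_{i,t}.$$

We have $Z_{i,1}=1$. By (5) and independence,

$$\mathbb E_t\frac{Z_{i,t+1}}{Z_{i,t}}=\prod_j\exp(Jhm^i_je_j)\,(1-Jhm^i_je_j)\le1.$$

Thus $\mathbb E\ln\sum_iZ_{i,T+1}\le\ln M\le J$. Since $9JF_i(x_{T+1})\le\ln Z_{i,T+1}+\ln W_{i,T+1}$ for every $i$,

$$9\,\mathbb EF(x_{T+1})\le1+\frac1J\,\mathbb E\ln\sum_iW_{i,T+1}.$$

We next bound the growth of the scores. Let $u'_{i,t}=2\sum_jm^i_je_j\chi_{ij}$. Using $1/(1-\chi)\le1+2\chi$,

$$\mathbb E_t\frac{W_{i,t+1}}{W_{i,t}}=e^{Jh\langle p^i,\hat\phi\rangle}\prod_j\Big(1+\frac{hr_j\chi_{ij}}{1-\chi_{ij}}\Big)\le e^{Jh(u_{i,t}+u'_{i,t})}.$$

Lemma A.1 gives $|u_{i,t}+u'_{i,t}|\le5NG$. Lemma A.1(b) and the first term of (4) give

$$\sum_i\pi_iu'_{i,t}\le2J\sum_j\frac{m_je_j^2}{r_j}\le\frac{2J}aB_t.$$

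By Jensen's inequality and Hoeffding's lemma for the distribution $\pi$,

$$\frac1J\,\mathbb E_t\ln\frac{\sum_iW_{i,t+1}}{\sum_iW_{i,t}}\le hH_t(v_t)+\frac{2J}ahB_t+13Jh^2N^2G^2.$$

Initially $\frac1J\ln\sum_iW_{i,1}\le F(x_1)+1$. Summing over $t$ yields

$$9\,\mathbb EF(x_{T+1})\le\mathbb EF(x_1)+2+104JhN^2G^2+h\,\mathbb E\sum_t\Big(H_t(v_t)+\frac{2J}aB_t\Big). \tag{12}$$

**Step 3: Cancelling the sampling errors.** The second term of (4) gives $w_j\le1/(a\beta_j)$. By Lemma A.3 and (10),

$$\mathbb E\sum_t\langle g_t,v_t-x^*\rangle+\frac{\mathbb E\mathcal V}{64J^2}\le1+32JhN^2G^2+\frac Jah\,\mathbb E\sum_tB_t.$$

By Lemma A.1(d),

$$\frac{3J}aB_t\le\frac1{4\Gamma}\sum_jm_j\big(\delta_j(v_t)+\delta_j(z_j)\big).$$

Insert (9) and these two bounds into (12), and use $m_j-p_j\le(1-1/\Gamma)m_j$. Under the hypothesis of (8),

$$9\big(\mathbb EF(x_{T+1})-F^*\big)+\frac{\mathbb E\mathcal V}{64J^2}\le5+136JhN^2G^2+\sum_jY_j, \tag{13}$$

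where

$$Y_j=\mathbb E\sum_thm_j\Big[\Big(1-\frac3{4\Gamma}\Big)\delta_j(z_j)-\Big(1-\frac1{4\Gamma}\Big)\delta_j(v_t)\Big].$$

The bracket is determined before the coins are tossed, so we may replace $hm_j$ by $\xi_jw_j$ inside the expectation. The third term of (4) gives $w_j\le h+(1+\frac1{2\Gamma})\omega_j$.

At the first sample of a period, $\omega_j\delta_j(z_j)=0$. At any later sample, $\omega_j\delta_j(z_j)$ equals the value of $w_j\delta_j(v_t)$ at the preceding sample. Hence, on every run,

$$\sum_t\xi_jw_j\delta_j(z_j)\le4GhQ_j+\Big(1+\frac1{2\Gamma}\Big)\sum_t\xi_jw_j\delta_j(v_t).$$

Since $(1-\frac3{4\Gamma})(1+\frac1{2\Gamma})\le1-\frac1{4\Gamma}$, we get $Y_j\le4Gh\,\mathbb EQ_j$. By (11) and the choice of $J$, for large $C_0$,

$$\sum_jY_j\le ChN\Gamma^2J^2G^2(1+\mathbb E\mathcal V)\le\frac{1+\mathbb E\mathcal V}{128J^2},\qquad 136JhN^2G^2\le1.$$

As $\mathcal V\le T$ is finite, (13) becomes

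$$9\big(\mathbb EF(x_{T+1})-F^*\big)+\frac{\mathbb E\mathcal V}{128J^2}\le7.$$

This proves (8), and also $\mathbb E\mathcal V\le896J^2$.

**Step 4: Summing over stages.** Let $q^{(k)}$ be the expected time average of $p$ in stage $k$. It lies in $\operatorname{conv}\mathcal U$, and $\mathbb EP_j\le8\Gamma q^{(k)}_j$. Substitute this and the bound on $\mathbb E\mathcal V$ into (11), and undo the rescaling. The stage makes at most

$$C\Gamma^{5/2}J^3\Big(1+2^{-k/3}(\bar p_j\kappa_j)^{1/3}+2^{-k/2}\sqrt{q^{(k)}_j\kappa_j}\Big)$$

queries to $f_j$ in expectation.

Let $q$ be the average of the $q^{(k)}$ with weights proportional to $2^{-k/2}$. Concavity gives $\sum_k2^{-k/2}\sqrt{q_j^{(k)}}\le4\sqrt{q_j}$. Both $J$ and the number of stages are $O(\Lambda)$, which completes the proof. ∎

### A.5 Proof for the lower bound (Theorem 3.5)

Rescale so that $\mathcal X$ is the unit ball and $\epsilon=1$. Loss $j$ may then be $(\kappa_j/4)$-smooth. Let $B$ be the worst-case expected cost. We may assume $B\le\mathsf C(c)$. We bound the three parts of (7) in turn.

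**Case I: The constant term.** Consider the event that the algorithm never queries $j$ when all losses are zero. On this event it returns the same point for the two instances in which only $f_j$ is changed, to $(2/\bar p_j)(1\pm x^{(1)})$. Here $x^{(1)}$ is the first coordinate.

Both instances have scale bound $G_0$, and the two errors at any point sum to 4. So the event has probability at most $1/2$. Summing over $j$ gives

$$\sum_jc_j\le2B. \tag{14}$$

**Chains.** The other two cases share a construction. A *chain* of length $K$ and radius $\rho$ uses $K$ disjoint blocks of $D$ coordinates. One coordinate $x_{[k]}$ is drawn uniformly and independently from block $k$. Put

$$s=\rho/\sqrt K,\qquad \alpha=\frac s{8K},\qquad x_{[0]}=s.$$

The $k$-th *link* is $\psi_k(x)=(x_{[k-1]}-x_{[k]}-2\alpha)_+^2$.

Any sum of distinct links is convex and 8-smooth. All links vanish at the point of norm $\rho$ with $x_{[k]}=s$ for every $k$. If $|x_{[K]}|\le\alpha$, then $\sum_k(x_{[k-1]}-x_{[k]}-2\alpha)\ge s/2$. By Cauchy–Schwarz, in that case

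$$\sum_k\psi_k(x)\ge\frac{\rho^2}{4K^2},\qquad \max_k\psi_k(x)\ge\frac{\rho^2}{4K^3}. \tag{15}$$

We use chains on disjoint coordinates whose squared radii sum to one. Every link has an *owner* in $\{1,\dots,N\}$, and each loss owns links of at most one chain. Let $f_j$ be $\kappa_j/32$ times the sum of the links that $j$ owns.

These losses are nonnegative and $(\kappa_j/4)$-smooth, and they vanish at a common point of $\mathcal X$. Hence $F^*=0$. On $\mathcal X$, both $f_j$ and $\|\nabla f_j\|$ are at most $\kappa_j/2$, so $G_0$ is a scale bound.

Stop the algorithm before any query that would raise its cost above $10B$. We compare its run with an *ideal run* that uses the same random bits. In the ideal run, all links start undisclosed. A query to $j$ discloses the first undisclosed link of a chain if $j$ owns that link. The reply is then computed from the disclosed links only.

Call a query point or output *lucky* if $|x_{[k]}|>\alpha$ for some link $k$ that is undisclosed when the point is chosen. At a query to $j$ that is not lucky, every omitted link of $f_j$ has $|x_{[k-1]}|,|x_{[k]}|\le\alpha$. Its value and gradient vanish, so the ideal and true replies agree.

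In the ideal run, undisclosed coordinates remain uniform given the past. A point of $\mathcal X$ has at most $\alpha^{-2}$ coordinates exceeding $\alpha$ in absolute value, and the run chooses at most $1+10\,\mathsf C(c)/\min_jc_j$ points. For large $D$, a lucky point therefore occurs with probability at most $0.1$.

By Markov's inequality, the true run exceeds cost $10B$ with probability at most $0.1$, and it has error above 10 with probability at most $0.1$. So with probability at least $0.7$, the ideal run outputs a point that is not lucky and has $F\le10$. Call this event *success*.

**Case II: The cube-root term.** Put $K_j=\lfloor(\bar p_j\kappa_j/2560)^{1/3}\rfloor$. Fix an integer $K\ge1$ for which $I=\{j:K_j\ge K\}$ is nonempty, and let $c(I)=\sum_{j\in I}c_j$. Use one chain of length $K$ and radius 1. Draw its owners independently from $I$, with probabilities $c_j/c(I)$.

Suppose that the last link is undisclosed and the output is not lucky. By (15), some owner $j$ gives $F\ge\bar p_j\kappa_j/(128K^3)\ge20$. Success therefore requires disclosing all $K$ links.

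Condition on the random bits, the past and the disclosed links at the moment a link becomes the first undisclosed one. Its owner still has the original distribution. Until that owner is queried, the ideal run follows a fixed sequence of queries.

Let the distinct indices of $I$ in this sequence have probabilities $b_1,b_2,\dots$, in order, with sum $b\le1$. The link is disclosed with probability $b$. The expected cost of this search is at least

$$c(I)\sum_lb_l\Big(1-\sum_{l'<l}b_{l'}\Big)\ge c(I)\int_0^b(1-t)\,dt\ge\frac{c(I)\,b}2.$$

Summing over links gives $10B\ge0.35\,K\,c(I)$. This holds for every $K$, so

$$\sum_jc_jK_j=\sum_{K\ge1}\ \sum_{j:K_j\ge K}c_j\le CB\sum_{1\le K\le G_0}\frac1K\le CB\log G_0. \tag{16}$$

**Case III: The square-root term.** Fix $q\in\operatorname{conv}\mathcal U$, and put $K'_j=\lfloor\sqrt{q_j\kappa_j/2560}\rfloor$. Assume that some $K'_j$ is positive, since otherwise (17) below is trivial. Give each $j$ with $K'_j\ge1$ its own chain, of length $K'_j$ and squared radius

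$$\rho_j^2=\frac{c_jK'_j}{\sum_ic_iK'_i}.$$

On success, (15) shows that each incompletely disclosed chain has $q_jf_j\ge20\rho_j^2$ at the output. Since $\langle q,f\rangle\le F\le10$, the completely disclosed chains have squared radii summing to at least $1/2$. Disclosing chain $j$ completely costs at least $c_jK'_j$. Hence

$$\sum_jc_jK'_j\le20B. \tag{17}$$

The rounding in $K_j$ and $K'_j$ loses at most $C\sum_jc_j$. Combining (14), (16) and (17) gives $\mathsf C(c)\le CB\log G_0$. ∎

### A.6 Proof for spectral risks (Corollary 3.6)

Here $\bar p_j=\sigma_N$ and $\Theta=\theta N$. Cauchy–Schwarz gives $\sum_i1/\sigma_i\ge N^2$, so $\sigma_N\le\theta/N$. Theorem 3.3 now gives the upper bound. The uniform vector lies in $\operatorname{conv}\mathcal U$, so Theorem 3.5 with unit prices gives the lower bound $\tilde\Omega(N+\sqrt{N\kappa})$.

The extremile of order $r\in[1,2]$ has $\sigma_i=(i^r-(i-1)^r)/N^r$. Then $\sigma_i\ge i^{r-1}/N^r\ge i/N^2$ and $\sigma_N\le2/N$, which gives $\theta\le2(1+\ln N)$. The other two examples have $\sigma_N/\sigma_1=O(1)$.

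Finally, suppose that $F$ is $\mu$-strongly convex and that we hold $x\in\mathcal X$ with $\|x-x^*\|\le\rho$. Apply Theorem 3.3 on $\{x'\in\mathcal X:\|x'-x\|\le\rho\}$ with accuracy $\mu\rho^2/16$. For this problem $\kappa=64L/\mu$.

By Markov's inequality, the error is at most $\mu\rho^2/8$ with probability at least $1/2$. Any such point lies within $\rho/2$ of $x^*$. Repeating the run $n$ times and keeping the best output reduces the failure probability to $2^{-n}$. Evaluating each output costs $N$ queries.

Start from $\rho=R$ and halve $\rho$ until $\mu\rho^2/8\le\epsilon$. A union bound over these logarithmically many rounds proves the claim. ∎
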